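# Harmonic Traces: Competing with Every LSTD(λ) in Multi-Step Error, in Near-Linear Memory for Sparse Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The iLSTD algorithm makes least-squares temporal difference learning cheaper when only $k$ of the $n$ features are active. However, it keeps an $n\times n$ matrix, leaves $\lambda$ to be tuned, and comes with only an asymptotic guarantee. We address all three with an eligibility trace that decays harmonically. We consider on-policy evaluation from independent episodes of length at most $L$. Accuracy is measured by the *multi-step error*, a weighted mean of the squared errors in $\ell$-step temporal differences for $\ell=1,2,4,\dots$. We prove three results. (1) One algorithm, using $\tilde O(k(n+L))$ memory and $\tilde O(kn)$ amortized exact arithmetic operations per step, has expected error within a factor $O(\log^2L)$ of the best LSTD($\lambda$) on the problem at hand, plus an arbitrarily small additive term. This holds with high probability over a warm-up phase, if the number of episodes exceeds a leverage parameter by logarithmic factors and the noise variances of the states are comparable. The value function need not be linear, and the features may be arbitrarily ill-conditioned. (2) On some problems every LSTD($\lambda$) is worse than this algorithm by a factor $\Omega(L^{2/3}/\log^2L)$. (3) On worst-case undiscounted data with $k=2$ and $L=\Theta(n)$, approximating the LSTD($\lambda$) solution in one pass takes $\Omega(n^2)$ bits for every fixed $\lambda<1$, whereas near-linear memory suffices with the harmonic trace.

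## 1 Introduction

Policy evaluation with $n$ linear features has long involved a choice between two costs. TD($\lambda$) [Sutton, 1988] needs $O(n)$ time and memory per step, but it can learn slowly when the problem is ill-conditioned. LSTD($\lambda$) [Bradtke and Barto, 1996; Boyan, 2002] is unaffected by the conditioning of the features, but it needs $O(n^2)$ time and memory. In either case the user must choose $\lambda$.

Geramifard and colleagues [2006; 2007] proposed that sparse features offer a way out. Their iLSTD($\lambda$) algorithm takes time linear in $n$, and in experiments it learned almost as quickly as LSTD($\lambda$). They proved that a randomized version converges. This left open whether sparsity provably buys the data efficiency of least squares, and whether the quadratic matrix is needed. They also observed that traces helped the incremental algorithm while doing little for LSTD. This suggests designing the trace for the solver.

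In this paper, we follow that suggestion and replace the decay $\lambda^j$ by roughly $1/(j+1)$. On any data, the skew part of the resulting TD matrix is at most a logarithmic factor larger than its symmetric part. The matrix can therefore be handled much like that of a regression problem, and in particular it can be sparsified. We then show that the change costs little data. Our main result (Theorem 4) has the form

$$\text{error of the new algorithm}\ \le\ O(\log^2L)\cdot\inf_{0\le\lambda\le1}\big(\text{error of LSTD}(\lambda)\big)+\varepsilon\|V\|^2 ,$$

where $V$ is the value function and the costs depend only logarithmically on $\varepsilon$. The right side is the actual expected error of LSTD($\lambda$) on the same problem with the same number of episodes. To obtain it, we prove a finite-sample lower bound for LSTD($\lambda$) that holds problem by problem.

The result is for independent on-policy episodes of length at most $L$. It needs a sample size above a leverage threshold and a warm-up phase that succeeds with high probability. Its constant includes the ratio of the largest to the smallest noise variance. The error is the multi-step error of Section 2.3, and we do not claim the same comparison in mean squared value error.

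## 2 Background

A fixed policy in a finite MDP generates independent episodes $s_0,r_1,s_1,\dots,s_\tau$, where $s_\tau$ is terminal and $1\le\tau\le L$. We take $L\ge2$ to be a power of two. The discount rate is $\gamma\in[0,1]$, rewards have finite variance, and $V$ is the value function. We approximate $V$ by $V_\theta(s)=\phi(s)^T\theta$, where $\phi(s)\in\mathbb R^n$ has at most $k$ non-zero entries. We assume that $\Sigma=E\sum_{t<\tau}\phi(s_t)\phi(s_t)^T$ is invertible.

Within an episode, we identify a function $f$ of the state with the sequence $f_t=f(s_t)$ for $0\le t<\tau$, extended by zero to all $t\in\mathbb Z$. We write $\Phi u$ for the sequence $\phi_t^Tu$. The inner product and norm of $\ell^2(\mathbb Z)$ are $\langle x,y\rangle$ and $|x|$. For vectors, $|u|_M^2=u^TMu$. Define

$$(Sx)_t=x_{t+1},\qquad D_\ell=I-\gamma^\ell S^\ell,\qquad D=D_1 .$$

These operators are normal, so $|D_\ell^Tx|=|D_\ell x|$. The letters $c$ and $C$ denote positive universal constants.[1]

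### 2.1 Least-Squares TD with a General Trace

Weights $h_0,h_1,\dots$ define a trace $z_t=\sum_{j=0}^t\gamma^jh_j\phi_{t-j}$. The sum of the TD updates in episode $e$ is

$$\mu_e(\theta)=\sum_{t=0}^{\tau-1}z_t\big(r_{t+1}+\gamma\phi_{t+1}^T\theta-\phi_t^T\theta\big).$$

LSTD solves $\sum_e\mu_e(\theta)=\hat b-\hat A\theta=0$. The choice $h_j=\lambda^j$ gives LSTD($\lambda$).

Let $\delta_t=r_{t+1}+\gamma V_{t+1}-V_t$ be the TD error of the true value function, and let $\xi_e=\sum_{t<\tau}z_t\delta_t$. The $\delta_t$ are martingale differences, so $E\xi_e=0$. For every $u$,

$$u^T\mu_e(\theta)=u^T\xi_e-B_h(\Phi u,V_\theta-V),\qquad B_h(x,y)=\sum_{j<L}\gamma^jh_j\langle x,S^jDy\rangle. \tag{1}$$

We write $B_\lambda$ when $h_j=\lambda^j$. For sequences supported in $[0,L)$, we have $B_1(x,y)=\langle x,y\rangle$ and

$$B_\lambda(x,y)=\sum_{j\ge1}(1-\lambda)\lambda^{j-1}\langle x,D_jy\rangle\qquad(\lambda<1). \tag{2}$$

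The LSTD($\lambda$) equations always have a solution.[2] Our results apply to any choice of solution.

### 2.2 iLSTD and Later Work

iLSTD($\lambda$) stores $\hat A$ and updates a few coordinates of $\theta$ on each step. Later algorithms save memory through low-rank approximation of $\hat A$ [Gehring *et al.*, 2016; Pan *et al.*, 2017], which helps when its spectrum decays. Averaged TD attains the asymptotic covariance of LSTD [Konda, 2002]. Finite-sample bounds are known for averaged and variance-reduced TD [Mou *et al.*, 2021; Li *et al.*, 2023; Lee and Orabona, 2026], but their fast rates or sample thresholds depend on conditioning. For regression, Frostig *et al.* [2015] compete with the batch solution in one pass, again after a threshold that depends on conditioning.

Tagorti and Scherrer [2015] bound the error of LSTD($\lambda$) from above. Duan and Wainwright [2022] show that a suitably chosen look-ahead is nearly minimax optimal over classes of problems. Mann *et al.* [2016] select $\lambda$ by cross-validation. Mixtures of returns other than the geometric one are well known [Konidaris *et al.*, 2011; Yu *et al.*, 2018; Daley *et al.*, 2024]. We know of no earlier result that compares one fixed trace with every $\lambda$ on each individual problem, or that does so in near-linear memory.

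### 2.3 The Multi-Step Error

Let $f=V_\theta-V$. Using $V_\theta$ in place of $V$ changes the $\ell$-step TD error at time $t$, which is also the usual $\ell$-step advantage estimate, by $-(D_\ell f)_t$. The noise variance in that estimate typically grows in proportion to $\ell$, so we weight the squared change by $1/\ell$. From here on, sums over $\ell$ run over powers of two. Define

$$|x|_*^2=\sum_{\ell=1,2,4,\dots}\frac{|D_\ell x|^2}{2\ell},\qquad \|f\|^2=E\,|f|_*^2 .$$

The *multi-step error* of $\theta$ is $\|V_\theta-V\|^2$. For $x$ supported in $[0,L)$, the terms with $\ell\ge L$ add up to $c_L|x|^2$ for a number $c_L\in[1/L,2/L]$.

The term $\ell=1$ is the one-step advantage error. For $\gamma=1$ it is the episodic form of the Dirichlet norm, which controls the bias of policy gradients and which TD minimizes on reversible chains [Ollivier, 2018]. The multi-step error also controls the value error: $E|f|^2\le\min\{L,\frac1{1-\gamma}\}\|f\|^2$, by the bound on $c_L$ and Lemma 1(b) below.

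Define $G_e$ by $u^TG_eu=|\Phi u|_*^2$ in episode $e$, and let

$$G=E\,G_e,\qquad d=\operatorname{tr}(\Sigma G^{-1}),\qquad \mathcal E=\min_\theta\|V_\theta-V\|^2 .$$

We write $\theta^\star$ for the minimizer and $f^\star=V_{\theta^\star}-V$.

## 3 The New Algorithm with Harmonic Traces

We average the $\ell$-step returns for $\ell=1,2,4,\dots,L$ with weights $p_\ell=1/(2\ell)$ for $\ell<L$ and $p_L=1/L$. The corresponding *harmonic trace* has

$$h_j=\sum_{\ell>j}p_\ell=2^{-\lceil\log_2(j+1)\rceil}\qquad(0\le j<L),$$

that is, $1,\frac12,\frac14,\frac14,\frac18,\dots$. Its total weight and its form in Equation 1 are

$$\Lambda=\sum_jh_j=\sum_{\ell\le L}\ell p_\ell=1+\tfrac12\log_2L,\qquad B(x,y)=\sum_{\ell\le L}p_\ell\langle x,D_\ell y\rangle .$$

Part (c) of the next lemma is the reason for this choice. It is a discrete relative of the fact that fractional powers of an accretive operator are sectorial [Kato, 1961].

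**Lemma 1** *Let $x,y\in\ell^2(\mathbb Z)$, and let $\ell$ be a power of two.*

*(a) $D_\ell=\ell\sum_{\ell'\ge\ell}D_{\ell'}^2/(2\ell')$, and $|\langle x,D_\ell y\rangle|\le\ell\,|x|_*|y|_*$.*

*(b) Let $g(\omega)=|1-\gamma e^{i\omega}|$, and let $\hat x$ be the unitary Fourier transform of $x$. Then $\int g|\hat x|^2\le|x|_*^2\le4\int g|\hat x|^2$.*

*(c) If $x,y$ are supported in $[0,L)$, then $B(x,x)\ge\frac12|x|_*^2$ and $|B(x,y)|\le\Lambda|x|_*|y|_*$.*

**Proof** (a) Expanding the square gives $D_\ell^2/(2\ell)=D_\ell/\ell-D_{2\ell}/(2\ell)$, and these terms telescope. Now use $|\langle x,D_{\ell'}^2y\rangle|\le|D_{\ell'}x||D_{\ell'}y|$ and Cauchy–Schwarz.

(b) Put $\zeta=\gamma e^{i\omega}$. Then $|x|_*^2=\int w|\hat x|^2$ with $w=\sum_\ell|1-\zeta^\ell|^2/(2\ell)$. The identity in (a) reads $1-\zeta=\sum_\ell(1-\zeta^\ell)^2/(2\ell)$, so $g\le w$. Also $|1-\zeta^\ell|\le\min\{2,\ell g\}$. The terms with $\ell g\le2$ and those with $\ell g>2$ therefore contribute at most $2g$ each.

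(c) We have $2\langle x,D_\ell x\rangle=|D_\ell x|^2+(1-\gamma^{2\ell})|x|^2\ge|D_\ell x|^2$. For $\ell\ge L$ we have $|D_\ell x|\le|D_Lx|$. Hence $2B(x,x)\ge\sum_{\ell\le L}p_\ell|D_\ell x|^2\ge|x|_*^2$. The upper bound follows from (a). $\square$

Thus the symmetric matrix $G$ is a good preconditioner for the harmonic TD matrix. Moreover, $G_e$ is the Gram matrix of the rows

$$(2\ell)^{-1/2}(\phi_t-\gamma^\ell\phi_{t+\ell})\quad(\ell<L,\ t\in\mathbb Z),\qquad\quad c_L^{1/2}\phi_t. \tag{3}$$

Only $O(\Lambda\tau)$ of these rows are non-zero, and each has at most $2k$ non-zero entries. We compress them by standard streaming sparsification [Spielman and Srivastava, 2011; Kelner and Levin, 2013; see also Goranci *et al.*, 2026]. We include the argument to account for its memory.

**Lemma 2** *Given a stream of $R$ rows in $\mathbb R^n$ with $O(k)$ non-zero entries each and Gram matrix $X$, one can select and reweight $\tilde O(n/\epsilon^2)$ rows whose Gram matrix lies between $(1-\epsilon)X$ and $(1+\epsilon)X$ with probability at least $1-\nu$. This takes $\tilde O(kn/\epsilon^2)$ memory and $\tilde O(knR)$ operations.*

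**Proof** Consider a buffer of rows $y_i$ forming a matrix $Y$. Their leverage scores are $y_i^T(Y^TY)^+y_i$. Sample $s=O(n\epsilon_0^{-2}\log(2n/\nu_0))$ rows with probabilities proportional to constant-factor estimates of these scores, and reweight them. This preserves $Y^TY$ within $1\pm\epsilon_0$ with probability $1-\nu_0$ [Spielman and Srivastava, 2011; Tropp, 2012].

For a standard Gaussian vector $\chi$, the Gaussian variable $y_i^T(Y^TY)^+Y^T\chi$ has variance equal to the $i$th score. Logarithmically many draws of $\chi$ therefore give all the estimates. Each draw needs one consistent positive semidefinite solve, which conjugate gradients completes in at most $n$ multiplications by $Y^TY$. So $2s$ rows can be reduced to $s$ in $\tilde O(nks)$ operations and $\tilde O(ks)$ memory.

Merge the buffers in a binary tree, holding one buffer per level. Take $\epsilon_0=c\epsilon/\log(2R)$ and $\nu_0=c\nu/R$. There are $O(R/s)$ reductions and $O(\log 2R)$ levels. $\square$

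The method is shown in Algorithm 1. Like iLSTD, it accumulates TD updates at the current parameters and draws on a stored matrix. That matrix is now symmetric and sparse, and it acts as a preconditioner [cf. Yao and Liu, 2008]. The step sizes follow Stich [2019].

| | **Algorithm 1**: inputs $N$, $N_0\le N/2$, $\varepsilon\in(0,1)$, $\nu\in(0,1)$ | Complexity |
|---|---|---|
| 0 | $\theta\leftarrow0$, $\ J\leftarrow\lceil80\Lambda^2\ln(16/\varepsilon)\rceil$, $\ m\leftarrow\lfloor(N-N_0)/(2J)\rfloor$ | |
| 1 | Warm-up: pass the rows (3) of the first $N_0$ episodes to Lemma 2, with accuracy $1/4$ and failure probability $\nu/2$ | $\tilde O(kn)$ per step |
| 2 | $M\leftarrow$ (Gram matrix of the selected rows)$/N_0$, stored as rows | |
| 3 | **for** $i$ from $0$ to $2J-1$ **do** | |
| 4 | $\quad\bar\mu\leftarrow$ mean of $\mu_e(\theta)$ over the next $m$ episodes, with the harmonic trace | $O(k+\Lambda)$ per step |
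| 5 | $\quad\eta\leftarrow8/(160\Lambda^2+\max\{0,i-J\})$ | |
| 6 | $\quad\theta\leftarrow\theta+\eta M^{-1}\bar\mu$, by conjugate gradients | $\tilde O(kn^2)$ |
| 7 | **end for** | |

**Theorem 1** *Suppose the $N$ episodes contain $T$ steps, of which $T_0$ are in the warm-up. Algorithm 1 makes one pass, uses $\tilde O(k(n+L))$ memory, and performs $\tilde O(kT+knT_0+kn^2)$ exact arithmetic operations.*

**Proof** Lemma 2 covers the warm-up, and buffering one episode takes $O(kL)$ memory. For line 4, write $\mu_e(\theta)=\sum_t\phi_t\sum_\ell p_\ell\,\delta_t^{(\ell)}$, where $\delta^{(\ell)}_t$ is the $\ell$-step TD error of $\theta$. These errors satisfy $\delta_t^{(2\ell)}=\delta_t^{(\ell)}+\gamma^\ell\delta_{t+\ell}^{(\ell)}$, which gives the stated cost. Line 6 runs $2J$ times, each with at most $n$ multiplications by $M$ at cost $\tilde O(kn)$. $\square$

The amortized cost per step is therefore $\tilde O(kn)$ when $T\ge n$, as for iLSTD($\lambda$). It falls to $\tilde O(k)$, as for sparse TD(0), when $T\ge n(T_0+n)$.

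## 4 Data Efficiency

We now bound the error of Algorithm 1 from above and the error of LSTD($\lambda$) from below, both in terms of $\mathcal E$ and $d/N$.

The lower bound needs the analogue of $G_e$ for the $\lambda$-trace. Fix $\lambda$. Given $u$, let $y_t=u^Tz_t$ for $0\le t<\tau$ and $y_t=0$ otherwise. Define

$$u^TZu=E|y|^2,\qquad u^TQ_eu=\inf\{|Y|_*^2:\ Y\in\ell^2(\mathbb Z),\ Y_t=y_t\text{ for all }t<\tau\},\qquad Q=E\,Q_e .$$

The infimum is a squared distance to a subspace, so it is a quadratic form in $u$. If $f$ is supported in $[0,\tau)$, then $Df$ vanishes from time $\tau$ on. Hence $\langle y,Df\rangle=\langle Y,Df\rangle$, and Lemma 1(a) gives

$$|B_\lambda(\Phi u,f)|=|\langle y,Df\rangle|\le|u|_{Q_e}|f|_* . \tag{4}$$

Taking $f=\Phi u$ shows that $Q$ and $Z$ are positive definite.[2]

We use the following assumptions, with $\kappa\ge1$:

- A1. $G_e\preceq\kappa G$ with probability 1.
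- A2. $E[\delta_t^2\mid s_t]\le\sigma_+^2$ in every non-terminal state.
- A3. $Q_e\preceq\kappa Q$ with probability 1, for every $\lambda\in[0,1]$.
- A4. $E[\delta_t^2\mid s_t]\ge\sigma_-^2>0$ in every non-terminal state.

A1 and A3 are versions of the bounded leverage condition of random-design regression [Hsu *et al.*, 2014]. They always hold for some finite $\kappa$, since there are finitely many state sequences. The value of $\kappa$ reflects how rarely some directions are observed, and it may depend on $L$. It is unchanged by any invertible linear transformation of the features, as are $\mathcal E$ and $d$. Note that $n=E\operatorname{tr}(G^{-1}G_e)\le\kappa E\tau$, so $N\ge\kappa$ implies $ET\ge n$.

### 4.1 The Error of the New Algorithm

**Theorem 2** *Assume A1 and A2. Let $N_0\ge C\kappa\log(2n/\nu)$ and $N\ge\max\{2N_0,8J\kappa\}$. With probability at least $1-\nu$ over the warm-up, the output of Algorithm 1 satisfies*

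$$E\big[\|V_\theta-V\|^2\,\big|\,M\big]\le C\Lambda^2\Big(\mathcal E+\frac{\sigma_+^2d}{N}\Big)+\varepsilon\|V\|^2 .$$

**Proof** By A1 and the matrix Chernoff bound [Tropp, 2012], the mean of the first $N_0$ matrices $G_e$ lies between $\frac34G$ and $\frac54G$ with probability $1-\nu/2$. With Lemma 2, we get $\frac12G\preceq M\preceq2G$ with probability $1-\nu$. Fix such an $M$. Note that $m\ge N/(8J)\ge\kappa$.

*The fixed point.* Define $A$ by $u^TAv=E\,B(\Phi u,\Phi v)$. By Lemma 1(c),

$$u^TAu\ge\tfrac12|u|_G^2,\qquad|Au|_{G^{-1}}\le\Lambda|u|_G .$$

So there is a unique $\theta^\circ$ with $E\mu_e(\theta^\circ)=0$, and $E\mu_e(\theta)=-A\Delta$ for $\Delta=\theta-\theta^\circ$. Let $f^\circ=V_{\theta^\circ}-V$. By Equation 1, $E\,B(\Phi u,f^\circ)=0$ for all $u$. As in Céa's lemma,

$$\tfrac12\|f^\circ\|^2\le E\,B(f^\circ,f^\circ)=E\,B(f^\star,f^\circ)\le\Lambda\sqrt{\mathcal E}\,\|f^\circ\| .$$

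Hence $\|f^\circ\|^2\le4\Lambda^2\mathcal E$.

*The noise.* Martingale orthogonality and Young's convolution inequality give

$$E|\xi_e|_{G^{-1}}^2\le\sigma_+^2E\sum_{t<\tau}|z_t|^2_{G^{-1}}\le\sigma_+^2\Lambda^2d .$$

By A1, $|B(\Phi u,f)|\le\Lambda\sqrt\kappa\,|u|_G|f|_*$. Equation 1 therefore yields

$$E|\mu_e(\theta)|_{G^{-1}}^2\le2\Lambda^2\big(\sigma_+^2d+2\kappa\|f^\circ\|^2+2\kappa|\Delta|_G^2\big).$$

*One iteration.* Put $s=4\Lambda^2(\sigma_+^2d+2\kappa\|f^\circ\|^2)/m$. Conditionally on the current $\theta$,

$$\begin{aligned}E|\Delta+\eta M^{-1}\bar\mu|_M^2&\le|\Delta|_M^2-2\eta\Delta^TA\Delta+2\eta^2\Big(|A\Delta|^2_{G^{-1}}+\tfrac1mE|\mu_e(\theta)|_{G^{-1}}^2\Big)\\&\le|\Delta|_M^2-(\eta-10\eta^2\Lambda^2)|\Delta|_G^2+\eta^2s\\&\le(1-\eta/4)|\Delta|_M^2+\eta^2s .\end{aligned}$$

The last line uses $\eta\le1/(20\Lambda^2)$ and $M\preceq2G$.

*All iterations.* Let $a_i=E|\Delta|_M^2$ before iteration $i$, and let $i_0=160\Lambda^2$. The first $J$ iterations give

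$$a_J\le e^{-2J/i_0}a_0+32s/i_0\le\varepsilon a_0/16+32s/i_0 .$$

For $i\ge J$ and $j=i_0+i-J$, we have $j^2a_{i+1}\le(j-1)^2a_i+64s$. Summing these inequalities gives $a_{2J}\le\varepsilon a_0/16+64s/J$. Also $a_0\le2\|V_{\theta^\circ}\|^2\le4\|V\|^2+4\|f^\circ\|^2$. Thus

$$E\|V_\theta-V\|^2\le2\|f^\circ\|^2+4a_{2J}\le3\|f^\circ\|^2+\varepsilon\|V\|^2+256\,s/J .$$

Finally, $mJ\ge N/8$, $m\ge\kappa$ and $J\ge\Lambda^2$ give $s/J\le32\Lambda^2\sigma_+^2d/N+8\|f^\circ\|^2$. $\square$

### 4.2 The Error of LSTD(λ)

The next lemma says that an exponential trace is never much rougher than the features it is built from. This is why no choice of $\lambda$ can avoid the term $d/N$.

**Lemma 3** *For every $\lambda\in[0,1]$ and $u\ne0$,*

$$\frac{u^TQu}{u^TZu}\le72\,\frac{u^TGu}{u^T\Sigma u}.$$

*Consequently $\operatorname{tr}(ZQ^{-1})\ge d/72$.*

**Proof** Let $x=\Phi u$ and $\beta=\gamma\lambda$, and let $y$ be as above. Then $x_t=y_t-\beta y_{t-1}$ for all $t<\tau$. Write $[x]=(E|x|^2)^{1/2}$ and $\rho=E|x|_*^2/[x]^2>0$. By Lemma 1(b), $\rho\ge1-\gamma$. We must show that $u^TQu\le72\rho[y]^2$.

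We first bound $[y]$ from below. Let $R=2\rho(2\rho I+D)^{-1}$. With $\zeta=\gamma e^{i\omega}$, we have $\operatorname{Re}(1-\zeta)\ge0$, so $|2\rho+1-\zeta|^2\ge4\rho^2+g^2$. The symbol of $I-R$ therefore has squared modulus at most $g/(4\rho)$. Lemma 1(b) gives $[x-Rx]\le[x]/2$, and so $E\langle x,Rx\rangle\ge[x]^2/2$.

Since $R$ is a power series in $S$, the sequence $Rx$ vanishes from time $\tau$ on. Hence

$$\langle x,Rx\rangle=\langle(I-\beta S^T)y,Rx\rangle=\langle y,(I-\beta S)Rx\rangle .$$

Now $I-\beta S=(1-\lambda)I+\lambda D$, while $R$ and $DR$ have operator norms at most $1$ and $2\rho$. It follows that

$$[x]\le2(1-\lambda+2\rho)[y]. \tag{5}$$

Suppose $1-\lambda\ge\rho$. Use the extension $Y=\sum_{j\ge0}\beta^jS^{-j}x$. Shift invariance gives $|Y|_*\le|x|_*/(1-\lambda)$. By (5), $u^TQu\le\rho[x]^2/(1-\lambda)^2\le36\rho[y]^2$.

Suppose instead $1-\lambda<\rho$. Use the reflection $Y_t=y_{2\tau-1-t}$ for $t\ge\tau$. Then $|Y|=\sqrt2|y|$. Since $y_t-y_{t-1}=x_t-(1-\beta)y_{t-1}$ for $t<\tau$, we have $|Y-SY|\le\sqrt2(|x|+(1-\beta)|y|)$. Also $(1-\gamma)+(1-\beta)\le3\rho$, so $|DY|\le\sqrt2(|x|+3\rho|y|)$. By Lemma 1(b) and Cauchy–Schwarz,

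$$|Y|_*^2\le4|Y||DY|\le8|y|(|x|+3\rho|y|).$$

Equation 5 gives $[x]\le6\rho[y]$, and so $u^TQu\le72\rho[y]^2$.

By the Courant–Fischer theorem, each ordered eigenvalue of $Z^{-1}Q$ is at most 72 times the corresponding eigenvalue of $\Sigma^{-1}G$. Summing reciprocals gives the trace bound. $\square$

**Theorem 3** *Assume A1, A3 and A4, and let $N\ge\kappa$. For every $\lambda\in[0,1]$, the LSTD($\lambda$) solution $\hat\theta_\lambda$ from $N$ episodes satisfies*

$$E\|V_{\hat\theta_\lambda}-V\|^2\ge\max\Big\{\mathcal E,\ \frac{\sigma_-^2d}{2304\,N}\Big\}.$$

**Proof** Let $p=G^{1/2}(\hat\theta_\lambda-\theta^\star)$. By orthogonality, the error equals $\mathcal E+|p|^2$, which gives the first bound.

Let $\psi_e=Q^{-1/2}\xi_e$, formed with the $\lambda$-trace, and let $v=E|\psi_e|^2$. By A4 and Lemma 3,

$$v\ge\sigma_-^2\operatorname{tr}(ZQ^{-1})\ge\sigma_-^2d/72 .$$

In episode $e$, define a matrix $F_e$ and a vector $w_e$ by

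$$b^TF_ea=B_\lambda(\Phi Q^{-1/2}a,\Phi G^{-1/2}b),\qquad w_e^Ta=B_\lambda(\Phi Q^{-1/2}a,f^\star).$$

Put $\tilde G_e=G^{-1/2}G_eG^{-1/2}$ and $\tilde Q_e=Q^{-1/2}Q_eQ^{-1/2}$. Both have mean $I$ and are at most $\kappa I$. By (4), $|b^TF_ea|\le|b|_{\tilde G_e}|a|_{\tilde Q_e}$ and $|w_e^Ta|\le|f^\star|_*|a|_{\tilde Q_e}$. Cauchy–Schwarz then gives, for each fixed $a$,

$$\|F_e\|_{\rm op}\le\kappa,\quad\|EF_e\|_{\rm op}\le1,\quad E|F_ea|^2\le\kappa|a|^2,\quad|E[F_e\psi_e]|\le\sqrt{\kappa v},\quad|E[w_e^T\psi_e]|\le\sqrt{\kappa v\mathcal E}. \tag{6}$$

Let bars denote means over the $N$ episodes. By Equation 1, the LSTD equations say that $a^T\bar\psi=p^T\bar Fa+\bar w^Ta$ for every $a$. Choose $a=\bar\psi$ and take expectations:

$$v/N=E[p^T\bar F\bar\psi]+E[\bar w^T\bar\psi]. \tag{7}$$

The episodes are independent and $E\psi_e=0$. So the last term equals $E[w_1^T\psi_1]/N$, which is at most $\sqrt{\mathcal E}\sqrt{v/N}$.

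For the other term, put $F_e'=F_e-EF_e$ and write

$$\bar F\bar\psi=(EF_1)\bar\psi+\frac1{N^2}\sum_{e\ne e'}F_e'\psi_{e'}+\frac1{N^2}\sum_eF_e'\psi_e .$$

We bound the root mean square of each part using (6).

- The first is at most $\sqrt{v/N}$.
- In the second, two summands are orthogonal in expectation unless they involve the same pair of episodes. Each summand has second moment at most $\kappa v$. This gives $\sqrt{2\kappa v}/N$.
- The third has mean of length at most $\sqrt{\kappa v}/N$. Its root mean square deviation is at most $2\kappa\sqrt v/N^{3/2}$.

Since $N\ge\kappa$, these add up to at most $(4+\sqrt2)\sqrt{v/N}$. Equation 7 now gives

$$\sqrt{v/N}\le(4+\sqrt2)\sqrt{E|p|^2}+\sqrt{\mathcal E}\le\sqrt{32\,(E|p|^2+\mathcal E)} .$$

So the expected error is at least $v/(32N)$. $\square$

### 4.3 The Comparison

**Theorem 4** *Assume A1–A4, and let*

$$N\ge C\kappa\big(\log(2n/\nu)+\log^2L\cdot\log(2/\varepsilon)\big).$$

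*Run Algorithm 1 with $N_0=\lfloor N/2\rfloor$. With probability at least $1-\nu$ over the warm-up,*

$$E\big[\|V_\theta-V\|^2\,\big|\,M\big]\le C\,\frac{\sigma_+^2}{\sigma_-^2}\,\log^2L\ \inf_{0\le\lambda\le1}E\|V_{\hat\theta_\lambda}-V\|^2+\varepsilon\|V\|^2 .$$

**Proof** The hypotheses of Theorems 2 and 3 hold. Bound $\mathcal E$ and $d/N$ in the first by means of the second. $\square$

With this choice of $N_0$, the algorithm needs no knowledge of $\kappa$, the noise levels or the scale of the features.

The harmonic trace also has a guarantee that does not refer to our choice of error. Suppose $V$ is linear in the features and $\sigma_+=\sigma_-=\sigma$. By the central limit theorem, LSTD with either trace has asymptotic covariance $\sigma^2A^{-1}ZA^{-T}$, where $A$ and $Z$ are formed with that trace. For the harmonic trace, $Z\preceq\Lambda^2\Sigma$, and $\det A\ge\det(G/2)$ because the symmetric part of $A$ is at least $G/2$. For the $\lambda$-trace, (4) gives $(\det A)^2\le\det Q\det G$, and Lemma 3 gives $\det Z/\det Q\ge72^{-n}\det\Sigma/\det G$. Hence the generalized variance $\det(\text{covariance})^{1/n}$ of harmonic LSTD is at most $288\Lambda^2$ times that of every LSTD($\lambda$).

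## 5 Two Separations

We next show that exponential traces can lose polynomially in both error and memory. Both examples have $\gamma=1$ and use the same sequences.

For a power of two $q$, let $P^q_t=\max\{0,\min\{t/q,\,1,\,3-t/q\}\}$. This trapezoid has $|P^q|^2=\Theta(q)$ and $|DP^q|^2=2/q$. It also has $|P^q|_*^2=\Theta(1)$: the upper bound is $4|P^q||DP^q|$, and the term $\ell=4q$ gives the lower bound.

Let $x=P^{L/4}$ and $y_t=x_{t-L/4}$. Both are supported in $[0,L)$. Direct calculation gives

$$\langle y,Dx\rangle=1,\qquad\langle x,Dy\rangle=-1,\qquad\langle x,Dx\rangle=\langle y,Dy\rangle=4/L .$$

For any sequences $a$ and $b$, the identity $D_j-jD=-\sum_{i<j}D_iD$ gives $|\langle a,D_jb\rangle-j\langle a,Db\rangle|\le\binom j2|Da||Db|$. Substituting in Equation 2 shows that, for $\lambda<1$,

$$(1-\lambda)\begin{pmatrix}B_\lambda(x,x)&B_\lambda(x,y)\\B_\lambda(y,x)&B_\lambda(y,y)\end{pmatrix}\text{ is entrywise within }\frac{12}{(1-\lambda)L}\text{ of }\begin{pmatrix}0&-1\\1&0\end{pmatrix}. \tag{8}$$

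On slowly varying features, then, the exponential trace gives an almost skew matrix. Lemma 1(c) limits this effect to a logarithmic factor for the harmonic trace.

### 5.1 Error

**Theorem 5** *For every sufficiently large $L$ there is a problem with $\gamma=1$, $n=2$ and $k=1$ on which the following holds for all $N\ge C(\log^2L+\log(1/\nu))$. Every LSTD($\lambda$), $0\le\lambda\le1$, has expected multi-step error at least $cL^{2/3}$. Algorithm 1 with $\varepsilon=1/2$ and $N_0=\lfloor N/2\rfloor$ has expected multi-step error at most $C\log^2L$, with probability at least $1-\nu$ over the warm-up.*

**Proof** Let $q$ be a power of two within a factor of two of $L^{2/3}$, and let $P=P^q$. Each episode follows one of three disjoint deterministic paths, chosen uniformly. The rewards are the successive differences of the listed values, and unlisted features are zero.

1. The path has length $L$, the first feature is $y$, and the value is $x$.
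2. The path has length $3q$, the second feature is $P/|P|$, and the value is $P$.
3. The path has length 1, the second feature is 1, and the value is 0.

A1 holds with $\kappa=3$, A2 holds with $\sigma_+=0$, and $\mathcal E\le\|V\|^2=O(1)$. Theorem 2 gives the claim for Algorithm 1.

Let $N_1,N_2,N_3$ count the paths. With probability at least $1/2$, all three are positive and $N_2\ge N_3/2$. Assume this event. The two LSTD equations decouple.

If $1-\lambda\ge1/(6q)$, then (8) gives $\hat\theta_1=B_\lambda(y,x)/B_\lambda(y,y)\ge cL/q$. The first path contributes error $\frac13|\hat\theta_1y-x|_*^2\ge cL^{2/3}$.

If $1-\lambda<1/(6q)$, let $a=B_\lambda(P,P)/|P|^2$. Since $\langle P,S^jP\rangle=0$ for $j\ge3q$, we have $a\ge1-3q(1-\lambda)\ge1/2$. Hence

$$\hat\theta_2=\frac{N_2\,a\,|P|}{N_2\,a+N_3}\ge\frac{|P|}5 .$$

The third path contributes error at least $\hat\theta_2^2/3\ge cL^{2/3}$. $\square$

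The event in the proof does not depend on $\lambda$, so choosing $\lambda$ after seeing the data does not help.

### 5.2 Memory

We now drop all statistical assumptions. The input is an arbitrary list of episodes of length at most $L$ for which $\hat G=\sum_eG_e$ is invertible. Given a trace with LSTD solution $\hat\theta$, call $\theta$ an *$\epsilon$-solution* if $|\theta-\hat\theta|_{\hat G}\le\epsilon|\hat\theta|_{\hat G}$, where $0<\epsilon<1$.

**Theorem 6** *(a) For the harmonic trace, an $\epsilon$-solution can be found in one pass with probability $1-\nu$, using $\tilde O(k(n/\epsilon^2+L))$ memory.*

*(b) Let $\gamma=1$, $\lambda<1$, $k=2$ and $L\ge Cn/(1-\lambda)$. Any one-pass algorithm that finds a $\frac12$-solution for LSTD($\lambda$) with probability $2/3$ on every input uses $\Omega(n^2)$ bits.*

**Proof** (a) We approximate a nonsymmetric matrix relative to a symmetric one, as Cohen *et al.* [2017] do for directed Laplacians. By Lemma 1(a),

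$$B(a,b)=\sum_\ell\alpha_\ell\langle D_\ell^Ta,D_\ell b\rangle\quad\text{with}\quad0\le\alpha_\ell\le\Lambda/(2\ell).$$

For $0\le t<\tau$, form the rows

$$\sqrt{\alpha_\ell}\,\big(\phi_t-\gamma^\ell\phi_{t-\ell},\ \phi_t-\gamma^\ell\phi_{t+\ell}\big)\in\mathbb R^{2n}.$$

For each $t$, the rows with $\ell\ge L$ are parallel and can be merged. The Gram matrix of all rows has $\hat A$ as its upper right block, and both diagonal blocks are at most $\Lambda\hat G$. Apply Lemma 2 with accuracy $\epsilon/(4\Lambda)$. The upper right block $\tilde A$ of the result satisfies

$$|u^T(\tilde A-\hat A)v|\le\tfrac\epsilon4|u|_{\hat G}|v|_{\hat G}.$$

By Lemma 1(c), $u^T\tilde Au\ge\frac14|u|_{\hat G}^2$. Keep $\hat b$ exactly, and solve $\tilde A\theta=\hat b$ by conjugate gradients on the normal equations. For $\Delta=\theta-\hat\theta$,

$$\tfrac14|\Delta|_{\hat G}^2\le\Delta^T\tilde A\Delta=\Delta^T(\hat A-\tilde A)\hat\theta\le\tfrac\epsilon4|\Delta|_{\hat G}|\hat\theta|_{\hat G}.$$

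(b) We reduce from the index problem. Alice holds $K$ bits and sends one message. Bob must recover a bit of his choice with probability $2/3$. This requires $\Omega(K)$ bits [Kremer *et al.*, 1999].

We may take $n$ large and even. Split the features into two halves, and let $\mathbf e_i$ be the $i$th unit vector. Alice holds a sign $a_{ij}$ for each $i$ in the first half and $j$ in the second. For each pair, she feeds the algorithm an episode with $\phi_t=x_t\mathbf e_i+a_{ij}y_t\mathbf e_j$ and zero rewards. She then sends its memory to Bob.

To learn $a_{ij}$, Bob appends one-step episodes. One has feature vector $\mathbf e_i$ and reward 1. For each $l\notin\{i,j\}$, another has feature vector $\Gamma\mathbf e_l$ and reward 0. Thus $\hat b=\mathbf e_i$.

As $\Gamma\to\infty$, the coordinates of $\hat\theta$ outside $\{i,j\}$ are $O(\Gamma^{-2})$, so their contribution to $|\hat\theta|_{\hat G}$ vanishes. By (8), the $\{i,j\}$ block of $(1-\lambda)\hat A$ is entrywise within $6/C$ of

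$$\begin{pmatrix}1-\lambda&-a_{ij}\\a_{ij}&0\end{pmatrix}.$$

So in the limit, $(\hat\theta_i,\hat\theta_j)/(1-\lambda)$ is within $O(1/C)$ of $(0,-a_{ij})$.

The Schur complement of $\hat G$ onto $\{i,j\}$ tends to the $\{i,j\}$ block of $\hat G$. That block is $\frac n2|x|_*^2I+O(1)$, so its condition number is $1+O(1/n)$. For large enough $C$, $n$ and $\Gamma$, every $\frac12$-solution therefore has $\operatorname{sign}(\theta_j)=-a_{ij}$. Bob recovers any one of $n^2/4$ bits. $\square$

A value of $\Gamma$ polynomial in $L$ suffices in (b). For fixed $\lambda<1$ we may take $L=\Theta(n)$, where (a) uses $\tilde O(n)$ memory. So the quadratic storage of iLSTD($\lambda$) cannot in general be removed while still approximating the LSTD($\lambda$) solution, but it can be removed by changing the trace.

## 6 Conclusion

We have shown that a harmonically decaying trace makes the TD matrix behave like a symmetric one, up to a logarithmic factor. With sparse features, this gives a one-pass algorithm with near-linear memory and amortized computation. For independent episodes of bounded length, under the leverage and noise conditions A1–A4, its multi-step error is within $O((\sigma_+/\sigma_-)^2\log^2L)$ of the best LSTD($\lambda$), up to a small additive term. On some problems it is polynomially better than every LSTD($\lambda$).

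Several questions remain. The analysis does not cover a single continuing trajectory or off-policy data. The operation counts rely on conjugate gradients in exact arithmetic, and in floating point the conditioning may affect the running time. We have not optimized the constants or run experiments. It would be useful to test the trace with large tile codings, including inside the original coordinate updates of iLSTD.

## Footnotes

[1] Constants may change from line to line. The notation $\tilde O$ hides powers of logarithms of $n$, $L$, the number of episodes, $1/\varepsilon$ and $1/\nu$. Upper bounds count stored real numbers and exact arithmetic operations.

[2] A non-zero finitely supported $x$ has $\langle x,S^jx\rangle<|x|^2$ for $j\ge1$, so $B_\lambda(x,x)>0$. Hence $u^T\hat A=0$ forces $\Phi u=0$ in every observed episode, and then $u^T\hat b=0$.
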